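\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\Nsp}{NSP}

\title{Undecidability of Network Satisfaction for a Relation Algebra with Five Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Undecidability of Network Satisfaction with Five Atoms}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We present a symmetric relation algebra with five atoms whose network satisfaction problem is undecidable. The algebra has finite representations, and satisfiability in a finite representation is undecidable as well. Five is optimal, because the problem is known to be in NP for all relation algebras with at most four atoms. This answers a question of Bodirsky, Jahn, Kn\"auer, Kone\v{c}n\'y, and Winkler. Our second result is a symmetric relation algebra with eleven atoms whose network satisfaction problem is undecidable although its allowed triples are preserved by the maximum of a linear order. For algebras with a normal representation, the latter property implies polynomial-time tractability.
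\end{abstract}

\section{Introduction}

A finite relation algebra $\mathbf A$ provides a language of binary constraints, such as those of Allen's Interval Algebra~\cite{Allen}. Its network satisfaction problem $\Nsp(\mathbf A)$ asks whether a finite set of such constraints has a solution in some representation of $\mathbf A$. The task of classifying the complexity of these problems is Hirsch's \emph{Really Big Complexity Problem}~\cite{Hirsch96}. There are limits to any such classification. Hirsch~\cite{Hirsch99} used a tiling problem to construct a finite relation algebra whose network satisfaction problem is undecidable, and Bodirsky and Kn\"auer~\cite{BK23} showed that tractability of $\Nsp(\mathbf A)$ cannot be decided from $\mathbf A$. Positive results have been obtained along two lines.

The first line bounds the number of atoms. Cristani and Hirsch~\cite{CH04} treated the algebras with at most three atoms, and two remaining cases were settled by the hardness criteria of Bodirsky and Kn\"auer~\cite{BK20}. Recently, Bodirsky, Jahn, Kn\"auer, Kone\v{c}n\'y, and Winkler~\cite[Theorem~1.4]{BJKKW} proved that $\Nsp(\mathbf A)$ is in P or NP-complete whenever $\mathbf A$ has at most four atoms. They discuss extending their work to five atoms, and they ask for the smallest relation algebra whose network satisfaction problem is not in NP~\cite[Section~7]{BJKKW}.

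The second line, followed in~\cite{BK20,BK22}, assumes that $\mathbf A$ has a \emph{normal representation} and applies universal algebra. Bodirsky, Kone\v{c}n\'y, and Winkler~\cite{BKW} have classified the symmetric algebras of this kind, and announce a dichotomy for the non-symmetric ones. In the symmetric case tractability comes from operations on the atoms that preserve the allowed triples. The basic example is the maximum of a linear order. In its presence, path consistency solves $\Nsp(\mathbf A)$~\cite[Lemma~2.6]{BKW}.

We show that the first line meets undecidability at the very next step, and that the tractability condition of the second does not even imply decidability for general finite relation algebras.
\begin{itemize}
\item There is a symmetric relation algebra $\mathbf C$ with five atoms such that $\Nsp(\mathbf C)$ is $\Pi^0_1$-complete. Satisfiability of networks in finite representations of $\mathbf C$ is also undecidable (Theorem~\ref{thm:five}). Hence a smallest relation algebra whose network satisfaction problem is not in NP has exactly five atoms.
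\item There is a symmetric relation algebra $\mathbf M$ with eleven atoms whose allowed triples are preserved by the maximum of a linear order, and such that $\Nsp(\mathbf M)$ is $\Pi^0_1$-complete (Theorem~\ref{thm:max}).
\end{itemize}

The two criteria of~\cite{BK20} derive NP-hardness from an equivalence relation with finitely many classes, and from a forbidden triple, respectively. Our algebra $\mathbf C$ combines these two ingredients. It has an equivalence relation whose classes are the vertices of a graph, and one further forbidden triple. This triple makes a representation carry a covering space of the complex obtained by filling the triangles of the graph. A network can describe any finite complex, so it can ask whether a loop is contractible. Thus the algebra does not have to encode a machine or a set of tiles, and this is why it can be small. For $\mathbf M$ we combine the same picture with the idea behind Mihailova's theorem on subgroups of a product of two free groups~\cite{Mihailova}.

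Sections~\ref{sect:nsp} and~\ref{sect:groups} contain the background on networks and on groups. The two results are proved in Sections~\ref{sect:five} and~\ref{sect:max}, and Section~\ref{sect:expl} gives examples.

\section{The Network Satisfaction Problem}
\label{sect:nsp}

We refer to~\cite{HH02,Maddux} for relation algebras. A \emph{representation} $\mathfrak B$ of a relation algebra $\mathbf A$ assigns to the elements $r$ of $\mathbf A$ distinct binary relations $r^{\mathfrak B}$ on a set $B$, such that $1^{\mathfrak B}$ is an equivalence relation and the operations of $\mathbf A$ become union, complement in $1^{\mathfrak B}$, equality, converse, and composition. It is \emph{finite} if $B$ is finite. We write $r(x,y)$ for $(x,y)\in r^{\mathfrak B}$.

\begin{definition}
An \emph{$\mathbf A$-network} $(N;f)$ consists of a finite set $N$ and a map $f$ from $N^2$ to $\mathbf A$. A \emph{solution} in a representation $\mathfrak B$ is a map $\sigma\colon N\to B$ with $(\sigma(x),\sigma(y))\in f(x,y)^{\mathfrak B}$ for all $x,y\in N$. The problem $\Nsp(\mathbf A)$ asks whether a given network is \emph{satisfiable}, that is, has a solution in some representation.
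\end{definition}

For finite $\mathbf A$, satisfiability of a network is satisfiability of a first-order sentence. So the unsatisfiable networks are recursively enumerable, which means that $\Nsp(\mathbf A)$ is in $\Pi^0_1$. When we describe a network, labels are symmetric and all pairs that are not mentioned have label $1$.

Both of our algebras are symmetric and integral, and are specified as follows. Take a finite set $A_0$ of \emph{atoms} containing $\id$, and declare some triples of atoms \emph{forbidden} and the others \emph{allowed}. This is done invariantly under permutations, and $(\id,s,t)$ is forbidden exactly if $s\neq t$. The elements of $\mathbf A$ are the unions of atoms, converse is the identity map, and $r\leq s\circ t$ holds for atoms $r,s,t$ if and only if $(s,t,r)$ is allowed.

A network is \emph{atomic and consistent} if all labels are atoms, $f(x,x)=\id$, and all triples $(f(x,z),f(z,y),f(x,y))$ are allowed. A representation is \emph{fully universal} if all such networks have a solution in it; normal representations are fully universal by definition~\cite{Hirsch96}. If $\mathbf A$ has a fully universal representation, then $\Nsp(\mathbf A)$ is in NP, because we can guess an atom below each label.

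\begin{definition}
A \emph{diagram} is a non-empty set $D$ with a symmetric map $\lambda\colon D^2\to A_0$ such that $\lambda(x,y)=\id$ if and only if $x=y$, and such that no triangle is labelled by a forbidden triple. It is \emph{saturated} if for all $x,y\in D$ and all atoms $s,t\neq\id$ with $(s,t,\lambda(x,y))$ allowed there is a \emph{witness} $z\in D$ with $\lambda(x,z)=s$ and $\lambda(z,y)=t$.
\end{definition}

\begin{lemma}\label{lem:sat}
If $D$ is a saturated diagram, then $r\mapsto\{(x,y)\mid\lambda(x,y)\leq r\}$ is a representation of $\mathbf A$ on $D$. In particular, $\mathbf A$ is a relation algebra.
\end{lemma}
\begin{proof}
Saturation for $x=y$ shows that every atom occurs, so the map is injective. It clearly respects the Boolean operations, identity, and converse. It respects composition because forbidden triples do not occur and allowed triples have witnesses; if $s$ or $t$ is $\id$, then $x$ or $y$ is a witness.
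\qed\end{proof}

\section{Groups and Walks}
\label{sect:groups}

We use two published undecidability results.

\begin{theorem}[\cite{Novikov,Boone}; see {\cite[Chapter~12]{Rotman}}]\label{thm:nb}
There is a finitely presented group $G$ such that the set of words that are trivial in $G$ is many-one complete for the recursively enumerable sets.
\end{theorem}

\begin{theorem}[\cite{Slobodskoi}; see {\cite[Theorem~2.1]{BW}}]\label{thm:slob}
There is a finitely presented group $G$ for which it is undecidable whether a given word is trivial in every finite quotient of $G$.
\end{theorem}

Graphs are undirected and have no loops. Two vertices are \emph{near} if they are equal or adjacent, and \emph{far} otherwise. A \emph{walk} is a non-empty sequence of vertices in which consecutive vertices are adjacent. An \emph{elementary move} replaces a subwalk $X,Y,X$ by $X$, or replaces a subwalk $X,Y,Z$ that spans a triangle by $X,Z$, or is the inverse of such a replacement. Walks that are related by a sequence of elementary moves are \emph{homotopic}. The homotopy classes of closed walks at a vertex $X_0$ of a graph $\Delta$ form a group $\pi(\Delta,X_0)$. The next lemma is standard.

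\begin{lemma}\label{lem:graph}
For every finitely presented group $G$ there are a finite connected graph $\Delta$ with at least one edge, a vertex $X_0$, and elements $\varphi(X,Y)\in G$ for all near vertices $X,Y$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $X,Y,Z$ are pairwise near, then $\varphi(X,Y)\varphi(Y,Z)=\varphi(X,Z)$.
\item If $Y$ is near $X$ and $Z$, then $\varphi(X,Y)\varphi(Y,Z)$ does not depend on $Y$.
\item Multiplying the values of $\varphi$ along a walk induces an isomorphism $\pi(\Delta,X_0)\to G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K$ be a finite connected simplicial complex of positive dimension with fundamental group $G$. Let the vertices of $\Delta$ be the non-empty faces of $K$, adjacent if one properly contains the other. The cliques of $\Delta$ are the faces of the barycentric subdivision of $K$. So $\pi(\Delta,X_0)$ is the edge-path group of this subdivision, and we may identify it with $G$~\cite[Section~3.6]{Spanier}. Fix a walk from $X_0$ to each vertex, trivial for $X_0$. Let $\varphi(X,Y)$ be the class of the closed walk that goes to $X$, then to $Y$, and then returns, using the fixed walks. This gives (i) and (iii).

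For (ii), let $Y$ and $Y'$ be near both $X$ and $Z$. It suffices to find a vertex $C$ that is near all four vertices, since then both products equal $\varphi(X,C)\varphi(C,Z)$ by (i). If $X,Z$ or $Y,Y'$ are near, one of the four vertices will do. Otherwise the inclusions alternate along the cycle $X,Y,Z,Y'$. Then two of the faces are contained in both of the others, and their union is a suitable $C$.
\qed\end{proof}

Note that (i) implies $\varphi(X,X)=1$ and $\varphi(Y,X)=\varphi(X,Y)^{-1}$. In Sections~\ref{sect:five} and~\ref{sect:max} we fix $G$, $\Delta$, $X_0$, and $\varphi$ as in the lemma, and a closed walk for each generator of $G$. From a word $w$ we can then compute a closed walk
\[ X_0,X_1,\dots,X_\ell=X_0 \]
that represents $w$. By adding backtracks we may assume that $\ell\geq 3$. We put
\[ g_i:=\varphi(X_0,X_1)\cdots\varphi(X_{i-1},X_i), \]
so that $g_0=1$ and $g_\ell$ is the value of $w$ in $G$.

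\section{Five Atoms}
\label{sect:five}

Let $\mathbf C$ be the algebra with the atoms $\id,e,p,q,n$ in which the forbidden triples without $\id$ are the permutations of
\[ (e,e,p),\quad(e,e,q),\quad(e,e,n),\quad(e,p,n),\quad(e,q,n),\quad\text{and}\quad(p,p,q). \]
Its multiplication table is shown in Fig.~\ref{fig:table}. In a representation, the first five triples imply that $\id\cup\, e$ is an equivalence relation, and that if one pair between two classes lies in $p\cup q$, then all pairs between them do. We call such classes \emph{joined}. The last triple says that $p$ is transitive across three pairwise joined classes.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c||c|c|c|c|}
\hline
$~\circ~$ & $e$ & $p$ & $q$ & $n$\\
\hline\hline
$e$ & $~\id\cup\, e~$ & $p\cup q$ & $p\cup q$ & $n$\\
\hline
$p$ & $p\cup q$ & $~\id\cup\, e\cup p\cup n~$ & $~e\cup q\cup n~$ & $~p\cup q\cup n~$\\
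\hline
$q$ & $p\cup q$ & $e\cup q\cup n$ & $1$ & $p\cup q\cup n$\\
\hline
$n$ & $n$ & $p\cup q\cup n$ & $p\cup q\cup n$ & $1$\\
\hline
\end{tabular}
\caption{Multiplication table of $\mathbf C$.}
\label{fig:table}
\end{figure}

\begin{theorem}\label{thm:five}
The algebra $\mathbf C$ is a relation algebra and has finite representations.
\begin{enumerate}
\item $\Nsp(\mathbf C)$ is $\Pi^0_1$-complete.
\item It is undecidable whether a $\mathbf C$-network has a solution in a finite representation.
\end{enumerate}
Both statements remain true for networks in which every label is an atom or $1$.
\end{theorem}

\subsection{From Solutions to Group Actions}

Let $\Delta^+$ be obtained from $\Delta$ by adding, for each vertex $X$, a new vertex $X^+$ that is adjacent exactly to the vertices of $\Delta$ near $X$. Every edge of $\Delta^+$ lies in a triangle. We extend $\varphi$ to $\Delta^+$ by treating $X^+$ like $X$. Property (i) of Lemma~\ref{lem:graph} is preserved.

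The network $N_w$ has as nodes the vertices of $\Delta^+$ and further nodes $y_0,\dots,y_\ell$. Its labels are
\begin{align*}
f(X,Y)&=q \quad\text{for all edges $XY$ of $\Delta^+$}, & f(y_i,X_i)&=e\quad\text{for } 0\leq i\leq\ell,\\
f(y_{i-1},y_i)&=p \quad\text{for } 1\leq i\leq \ell, & f(y_\ell,y_1)&=q.
\end{align*}

\begin{proposition}\label{prop:action}
If $N_w$ has a solution in a representation $\mathfrak B$, then $G$ acts on a set of cardinality at most $|B|$ in such a way that $w$ moves a point.
\end{proposition}
\begin{proof}
We identify nodes with their values, and write $[X]$ for the class of $X$ under $\id\cup\, e$. If $XY$ is an edge of $\Delta^+$, then $[X]$ and $[Y]$ are joined. Since $q\leq p\circ e$, every element of $[X]$ has a $p$-neighbour in $[Y]$. For $x,x'\in[X]$ write $x\equiv_Y x'$ if $x$ and $x'$ have a common $p$-neighbour in $[Y]$.

Let $XYZ$ be a triangle of $\Delta^+$, and let $y\in[Y]$ be a common $p$-neighbour of $x,x'\in[X]$. If $z\in[Z]$ and $p(x,z)$, then transitivity gives first $p(y,z)$ and then $p(x',z)$. So $x$ and $x'$ have the same $p$-neighbours in $[Z]$, and in particular $x\equiv_Z x'$. Exchanging $Y$ and $Z$, we see that they also have the same $p$-neighbours in $[Y]$. Hence $\equiv_Y$ is the equivalence relation of having the same $p$-neighbours in $[Y]$, and it coincides with $\equiv_Z$.

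If $XY$ is an edge of $\Delta$, then $XYX^+$ is a triangle. So the relation $\equiv_Y$ on $[X]$ is the same for all neighbours $Y$ of $X$ in $\Delta$. Let $S_X$ be its set of classes, and write $\bar x$ for the class of $x$. By the previous paragraph, every edge $XY$ of $\Delta$ yields a bijection $\gamma_{XY}\colon S_X\to S_Y$ that maps $\bar x$ to $\bar y$ if and only if $p(x,y)$. Its inverse is $\gamma_{YX}$. For a triangle $XYZ$, transitivity shows that $\gamma_{XY}$ followed by $\gamma_{YZ}$ is $\gamma_{XZ}$. So the composite of these bijections along a walk is invariant under elementary moves, and we obtain a right action of $G\cong\pi(\Delta,X_0)$ on $S_{X_0}$.

In this action $w$ maps $\bar y_0$ to $\bar y_\ell$. These two points are distinct, because $p(y_0,y_1)$ and $q(y_\ell,y_1)$.
\qed\end{proof}

\subsection{Completing a Graph}

For the converse we have to extend a covering of $\Delta^+$ to a representation. In a representation any two classes are joined to a common class, and every edge lies in a triangle. We must achieve this without making further loops of $\Delta^+$ contractible.

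\begin{definition}
A \emph{patchwork} is a finite non-empty graph with a partition of its edges into \emph{pieces}, subject to the following conditions. A piece is \emph{small} if it consists of the three edges of a triangle.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item Every edge lies in a triangle, and the edges of each triangle lie in one piece.
\item Every vertex is incident with at least five pieces, at least two of which are small.
\item Any two far vertices $X,Y$ have a common neighbour $Z$ such that $XZ$ and $ZY$ lie in different pieces.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:patch}
There is a patchwork that contains $\Delta^+$ as a subgraph whose edges form one piece.
\end{lemma}
\begin{proof}
Let $H$ be the Cartesian product of $\Delta^+$ and three copies of $K_3$. Its pieces are the layers of the product, that is, the copies of the factors obtained by fixing the other coordinates. They satisfy (P1), and every vertex is incident with four pieces, at least three of them small.

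Let $Q$ be the Kneser graph whose vertices are the $k$-element subsets of a $3k$-element set, adjacent if they are disjoint. Every edge of $Q$ lies in exactly one triangle, and these triangles are the pieces of $Q$. For $k\geq3$ every vertex lies in at least ten of them. Two far vertices have a common neighbour, because their union has fewer than $2k$ elements. The two edges lie in different pieces since the pieces are cliques. The sets containing a fixed point form an independent set $J$. Choose $k\geq 3$ so large that $|J|\geq|V(H)|^2$.

We choose an independent set $I_X$ of $Q$ for every vertex $X$ of $H$ such that
\begin{equation}\label{eq:books}
I_X\cap I_Y=\emptyset\quad\text{if and only if}\quad\text{$X$ and $Y$ are adjacent.}
\end{equation}
To see that this is possible, reserve a separate element of $J$ for each non-adjacent pair $X,Y$, including the pairs with $X=Y$, and put it into $I_X$ and $I_Y$. Then enlarge the sets as long as they stay independent and (\ref{eq:books}) stays true. In the end, every vertex $A\notin I_X$ of $Q$ has a neighbour in $I_X$ or belongs to $I_Y$ for a neighbour $Y$ of $X$.

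Let $\Gamma$ be the disjoint union of $Q$ and two copies $H\times\{0\}$ and $H\times\{1\}$ of $H$, with one additional piece $T_X$ for every vertex $X$ of $H$. This piece consists of the edge between $(X,0)$ and $(X,1)$ and all edges between these two vertices and $I_X$.

Every edge of $T_X$ lies in a triangle since $I_X\neq\emptyset$. A triangle of $\Gamma$ cannot have exactly two vertices in $Q$, because the sets $I_X$ are independent. If it has exactly one, then it lies in some $T_X$ by (\ref{eq:books}). If it has none, then it lies in one copy of $H$. This proves (P1), and (P2) is clear.

For (P3) it remains to consider far pairs in which one vertex is of the form $(X,i)$. Suppose that the other vertex is $(Y,j)$. If $X$ and $Y$ are far in $H$, use a vertex in $I_X\cap I_Y$. If they are adjacent, then $i\neq j$ and we use $(X,j)$. Now suppose that the other vertex is $A\in V(Q)$, so that $A\notin I_X$. Then we use a neighbour of $A$ in $I_X$, or a vertex $(Y,i)$ where $Y$ is a neighbour of $X$ with $A\in I_Y$. In each case the two edges lie in different pieces.
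\qed\end{proof}

\begin{lemma}\label{lem:far}
For distinct vertices $X,Y$ of a patchwork there is a neighbour of $X$ that is far from $Y$, and there is a vertex that is far from both $X$ and $Y$.
\end{lemma}
\begin{proof}
Two small pieces share at most one vertex. By (P1), a vertex outside a small piece is adjacent to at most one of its vertices. Choose a small piece at $X$ that avoids $Y$. One of its two other vertices, say $Z$, is far from $Y$. Next choose a small piece at $Z$ that avoids $X$; it also avoids $Y$. Its two other vertices are far from $X$, since $X$ is adjacent to $Z$, and one of them is far from $Y$.
\qed\end{proof}

\subsection{From Group Actions to Representations}

Let $\Gamma$ be a patchwork and let $S$ be a set with $|S|\geq3$ and a distinguished element $0$. Suppose that for all adjacent $X,Y$ we are given a permutation $\gamma_{XY}$ of $S$, such that $\gamma_{YX}$ is its inverse and such that $\gamma_{XY}$ followed by $\gamma_{YZ}$ is $\gamma_{XZ}$ for every triangle $XYZ$.

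For a vertex $X$, let $F_X$ be the set of all functions from the pieces at $X$ to $S$ that are non-zero on at most two pieces. These sets have the following properties.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item The values on any two pieces at $X$ can be prescribed arbitrarily. In particular, at least three elements of $F_X$ take a given value on a given piece.
\item Any two elements of $F_X$ agree on some piece, because there are at least five pieces at $X$.
\end{enumerate}
Let $B$ be the disjoint union of the sets $F_X$. For distinct $x\in F_X$ and $y\in F_Y$ put
\[
\lambda(x,y):=\begin{cases}
e&\text{if $X=Y$,}\\
p&\text{if $XY$ is an edge in the piece $T$ and $\gamma_{XY}(x(T))=y(T)$,}\\
q&\text{if $XY$ is an edge in the piece $T$ and $\gamma_{XY}(x(T))\neq y(T)$,}\\
n&\text{if $X$ and $Y$ are far,}
\end{cases}
\]
and put $\lambda(x,x):=\id$.

\begin{proposition}\label{prop:rep}
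$(B,\lambda)$ is a saturated diagram for $\mathbf C$. It is finite if $S$ is finite.
\end{proposition}
\begin{proof}
Finiteness is clear, and so is the absence of the five forbidden triples that contain $e$. A triple $(p,p,q)$ would lie over a triangle of $\Gamma$. The edges of this triangle lie in one piece, so the triple is excluded by the assumption on $\gamma$.

Let $x\in F_X$ and $y\in F_Y$. We go through the pairs $(s,t)$ for which $(s,t,\lambda(x,y))$ is allowed and find a witness $z$. Since $x$ and $y$ can be exchanged, it suffices to treat one of $(s,t)$ and $(t,s)$. For $(n,n)$ we always take $z$ over a vertex that is far from $X$ and $Y$, using Lemma~\ref{lem:far}. If $X\neq Y$, then for $(p,n)$ and $(q,n)$ we take $z$ over a neighbour of $X$ that is far from $Y$, with a suitable value on the piece of that edge. The remaining pairs are as follows.

\smallskip
\underline{Case 1:} $X=Y$. For $(e,e)$ take $z\in F_X\setminus\{x,y\}$. For $(p,p)$ and $(q,q)$, choose by (F2) a piece $T$ with $x(T)=y(T)$, and an edge $XZ$ in $T$. Take $z\in F_Z$ with $z(T)$ equal to, respectively different from, $\gamma_{XZ}(x(T))$. The pair $(p,q)$ only occurs if $x\neq y$. Here we choose a piece $T$ with $x(T)\neq y(T)$, an edge $XZ$ in $T$, and $z\in F_Z$ with $z(T)=\gamma_{XZ}(x(T))$.

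\smallskip
\underline{Case 2:} $XY$ is an edge in the piece $T$. For $(e,p)$ and $(e,q)$ take $z\in F_X\setminus\{x\}$ with a suitable value on $T$, using (F1). For the other pairs choose a triangle $XYZ$, and put $\alpha:=\gamma_{XZ}(x(T))$ and $\beta:=\gamma_{YZ}(y(T))$. Then $\alpha=\beta$ if and only if $\lambda(x,y)=p$. An element $z\in F_Z$ with $z(T)=\alpha$ is a witness for $(p,p)$ if $\lambda(x,y)=p$, and for $(p,q)$ if $\lambda(x,y)=q$. An element $z\in F_Z$ with $z(T)\notin\{\alpha,\beta\}$ is a witness for $(q,q)$.

\smallskip
\underline{Case 3:} $X$ and $Y$ are far. For $(e,n)$ take $z\in F_X\setminus\{x\}$. For $s,t\in\{p,q\}$ choose $Z$ as in (P3). By (F1), the values of $z\in F_Z$ on the pieces of $XZ$ and $ZY$ can be chosen independently, so all four pairs have witnesses.
\qed\end{proof}

\begin{proposition}\label{prop:equiv}
The network $N_w$ is satisfiable if and only if $w$ is non-trivial in $G$. It has a solution in a finite representation if and only if $w$ is non-trivial in some finite quotient of $G$.
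\end{proposition}
\begin{proof}
Both implications from left to right follow from Proposition~\ref{prop:action}. Conversely, let $\bar G$ be a quotient of $G$ in which $w$ is non-trivial. Let $S$ be a disjoint union of finitely many copies of $\bar G$, on which $G$ acts by right multiplication. We take enough copies for $|S|$ to exceed both $2$ and the maximal degree of $\Delta^+$. Then $w$ has no fixed point on $S$.

Let $\Gamma$ be the patchwork from Lemma~\ref{lem:patch}, and let $T$ be the piece $\Delta^+$. For an edge $XY$ in $T$ let $\gamma_{XY}$ be the action of $\varphi(X,Y)$, and for all other edges let it be the identity. The condition on triangles holds by (P1) and Lemma~\ref{lem:graph}\,(i). Proposition~\ref{prop:rep} and Lemma~\ref{lem:sat} yield a representation of $\mathbf C$, which is finite if $\bar G$ is.

We assign to the nodes $X$ of $\Delta^+$, one after the other, elements of $F_X$ such that all edges of $\Delta^+$ get the label $q$. This is possible because each earlier neighbour excludes only one value on $T$. Finally, we map $y_i$ to an element of $F_{X_i}$ that has the value $0\cdot g_i$ on $T$ and differs from the element assigned to $X_i$. Then $e(y_i,X_i)$ and $p(y_{i-1},y_i)$ hold. Moreover, $q(y_\ell,y_1)$ holds because $0\cdot g_\ell\neq0$.
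\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:five}]
Apply Proposition~\ref{prop:rep} to any patchwork, with $|S|=3$ and all $\gamma_{XY}$ the identity. By Lemma~\ref{lem:sat}, $\mathbf C$ is a relation algebra with a finite representation. The network $N_w$ is computable from $w$, and each of its labels is an atom or $1$. So the two statements follow from Proposition~\ref{prop:equiv}, applied to the groups in Theorems~\ref{thm:nb} and~\ref{thm:slob}.
\qed\end{proof}

By~\cite[Theorem~1.4]{BJKKW}, $\Nsp(\mathbf A)$ is in NP if $\mathbf A$ has at most four atoms. We obtain the following.

\begin{corollary}
The least number of atoms of a finite relation algebra whose network satisfaction problem is not in NP is five. The same is true with ``undecidable'' in place of ``not in NP''.
\end{corollary}

\section{A Max-Closed Algebra}
\label{sect:max}

Let $\mathbf M$ be the algebra with the following eleven linearly ordered atoms. Each atom $s$ has a \emph{rank} $\rho(s)$, which is written below it.
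\[
\underbrace{\id\prec m\prec e}_{0}\ \prec\ \underbrace{a_0\prec a_1}_{1}\ \prec\ \underbrace{b_0\prec b_1}_{2}\ \prec\ \underbrace{c_0\prec c_1\prec c_2}_{3}\ \prec\ \underbrace{n}_{4}
\]
The forbidden triples are the permutations of
\begin{enumerate}[label=(M\arabic*),leftmargin=*]
\item $(\id,s,t)$ with $s\neq t$;
\item the triples with ranks $(0,j,k)$, where $j\neq k$;
\item the triples with ranks $(1,1,3)$;
\item $(a_0,a_0,b_1)$;
\item $(a_0,b_0,c_2)$;
\item $(m,c_0,c_1)$.
\end{enumerate}
We write $\lambda(x,y)$ for the atom that holds on a pair, and $\rho(x,y)$ for its rank. By (M2), having rank $0$ is an equivalence relation in every diagram and every representation, and all pairs between two classes $U$ and $V$ have the same rank $\rho(U,V)$.

\begin{theorem}\label{thm:max}
The algebra $\mathbf M$ is a representable relation algebra whose allowed triples are preserved by the coordinatewise maximum with respect to $\prec$. The problem $\Nsp(\mathbf M)$ is $\Pi^0_1$-complete, even for networks in which every label is an atom or $1$.
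\end{theorem}

We first verify the statement about the maximum.

\begin{lemma}\label{lem:max}
The coordinatewise maximum of two allowed triples of $\mathbf M$ is allowed.
\end{lemma}
\begin{proof}
Every forbidden triple has a unique largest entry, and stays forbidden when the other two entries are decreased. This is clear for (M1) and (M2). Properly decreasing a triple from (M3)--(M6) in this way gives a triple from (M1)--(M3). Now suppose that the maximum of two triples is forbidden. Its largest entry comes from one of the two triples, and that triple is then forbidden as well.
\qed\end{proof}

\begin{remark}
Lemma~\ref{lem:max} implies that path consistency decides in polynomial time whether an $\mathbf M$-network has an atomic and consistent refinement. Indeed, if the procedure ends with non-zero labels, then the largest atoms of the labels form such a refinement. This is the standard argument for max-closed constraints~\cite{JC95}; see also~\cite[Lemma~2.6]{BKW}.
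\end{remark}

\subsection{The Reduction}

The nodes of the network $N'_w$ form four sets: $U=\{u_0,\dots,u_\ell\}$, the set $O$ of vertices of $\Delta$, a copy $O'=\{Y'\mid Y\in O\}$ of $O$, and $V=\{v\}$. The pairs $(u_{i-1},u_i)$ have label $m$, and all other pairs of distinct nodes within one of these sets have label $e$. For $X,Y\in O$ we put $f(X,v)=n$ and
\begin{align*}
f(u_i,X)&=\begin{cases}a_0&\text{if }X=X_i,\\a_1&\text{otherwise,}\end{cases}&
f(X,Y')&=\begin{cases}a_0&\text{if $X$ is near $Y$,}\\a_1&\text{otherwise,}\end{cases}\\
f(Y',v)&=\begin{cases}a_0&\text{if }Y=X_0,\\a_1&\text{otherwise,}\end{cases}&
f(u_i,Y')&=\begin{cases}b_0&\text{if $X_i$ is near $Y$,}\\b_1&\text{otherwise.}\end{cases}
\end{align*}
Finally, $f(u_0,v)=c_0$ and $f(u_\ell,v)=c_1$.

The next proof moves two points independently through two classes. It is modelled on Mihailova's fibre product construction~\cite{Mihailova}.

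\begin{proposition}\label{prop:sound}
If $N'_w$ is satisfiable, then $w$ is non-trivial in $G$.
\end{proposition}
\begin{proof}
Identify the nodes with their values in a solution. For a vertex $X$ of $\Delta$, let $U_X$ be the set of $a_0$-neighbours of $X$ in the class of $u_0$, and let $V_X$ be the set of $a_0$-neighbours of $X'$ in the class of $v$. If $X$ is near $Y$, then (M4) and (M5) show that
\begin{equation}\label{eq:primed}
\lambda(x,y)\in\{c_0,c_1\}\qquad\text{for all $x\in U_X$ and $y\in V_Y$.}
\end{equation}

A \emph{$U$-lift} of a walk $Y_0,\dots,Y_k$ is a sequence $x_0,\dots,x_k$ with $x_i\in U_{Y_i}$ and $m(x_{i-1},x_i)$. We define \emph{$V$-lifts} in the same way. Since $a_0\cup a_1\leq m\circ a_0$, every element of the class of $u_0$ has an $m$-neighbour in every set $U_X$. So $U$-lifts exist with any prescribed first element in $U_{Y_0}$, and also with any prescribed last element in $U_{Y_k}$. The same holds for $V$-lifts.

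Let $\alpha$ and $\beta$ be walks with the same first vertex and the same last vertex. Write $\alpha\sim\beta$ if $\lambda(x,y)=\lambda(x',y')$ for every $U$-lift of $\alpha$ from $x$ to $x'$ and every $V$-lift of $\beta$ from $y$ to $y'$. This relation is compatible with concatenation. It holds if all vertices of $\alpha$ and $\beta$ are pairwise near: move first from $x$ to $x'$ and then from $y$ to $y'$, and note that by (\ref{eq:primed}) and (M6) no step changes the label. Hence $\sim$ is reflexive, and it relates any two walks that differ by an elementary move.

We claim that $\sim$ is transitive. Let $\alpha\sim\beta$ and $\beta\sim\delta$, and consider a $U$-lift of $\alpha$ from $x$ to $x'$ and a $V$-lift of $\delta$ from $y$ to $y'$. Choose a $V$-lift of $\beta$ from $y$ to some $y''$, and a $U$-lift of $\beta$ from some $x''$ to $x'$. Using $\alpha\sim\beta$, $\beta\sim\beta$, and $\beta\sim\delta$ in turn, we get
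\[ \lambda(x,y)=\lambda(x',y'')=\lambda(x'',y)=\lambda(x',y'). \]

So homotopic walks are related. If $w$ were trivial, then $X_0,\dots,X_\ell$ would be homotopic to the trivial walk $X_0$. The lifts $u_0,\dots,u_\ell$ and $v$ would then give $\lambda(u_0,v)=\lambda(u_\ell,v)$, contrary to the labels of $N'_w$.
\qed\end{proof}

\subsection{Potentials}

For the converse we build a representation by adding one witness at a time, as usual~\cite{HH02}. The following invariant will ensure that we never get stuck.

Let $U$ and $V$ be classes of a diagram with $\rho(U,V)=3$. A class $W$ is \emph{central} if $\{\rho(U,W),\rho(V,W)\}=\{1,2\}$. It is \emph{lower} if $\rho(U,W)=1$ and, in addition, $W$ is central or has rank $1$ to a central class $W'$ with $\rho(V,W')=1$. \emph{Upper} classes are defined in the same way with $U$ and $V$ exchanged. By (M3), no class is both lower and upper. We arrange the elements of these classes in four levels:
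\[ U,\qquad\text{the lower classes},\qquad\text{the upper classes},\qquad V. \]
The following pairs are \emph{arcs}, directed from the earlier to the later level:
\begin{itemize}
\item the $a_0$-pairs between $U$ and a lower class, or between an upper class and $V$;
\item the $a_0$-pairs between a lower and an upper class, at least one of which is central;
\item the $b_0$-pairs between $U$ and an upper class, or between a lower class and $V$;
\item the pairs between $U$ and $V$ with label $c_0$ or $c_1$.
\end{itemize}
Let $P(U,V)$ be the union of the four levels, partially ordered by the reflexive transitive closure $\leq$ of the arcs. This definition makes sense for every labelling that avoids (M1)--(M5), and it has two immediate consequences.
\begin{enumerate}[label=(O\arabic*),leftmargin=*]
\item For $x\in U$ and $y\in V$ we have $x\leq y$ if and only if $\lambda(x,y)\in\{c_0,c_1\}$. This follows from (M4) and (M5).
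\item Let $x\to y$ be an arc and let $r$ be any element. Suppose that $\rho(x,y)=2$ and $\lambda(x,r)=\lambda(r,y)=a_0$, or that $\rho(x,y)=3$ and $\{\lambda(x,r),\lambda(r,y)\}=\{a_0,b_0\}$. Then $x\to r\to y$ are arcs. Indeed, in the first case $x$ or $y$ lies in a central class, and in the second case $r$ does.
\end{enumerate}

\begin{definition}
A \emph{potential} on $P(U,V)$ assigns an element $h(x,y)\in G$ to all $x\leq y$, such that the following holds.
\begin{enumerate}[label=(H\arabic*),leftmargin=*]
\item If $x\leq y\leq z$, then $h(x,y)h(y,z)=h(x,z)$.
\item If $x,x'\leq y,y'$, then $h(x,y)h(x',y)^{-1}=h(x,y')h(x',y')^{-1}$.
\item If $x,x'\in U$ form an $m$-pair and $x,x'\leq y$, then $h(x,y)=h(x',y)$. If $y,y'\in V$ form an $m$-pair and $x\leq y,y'$, then $h(x,y)=h(x,y')$.
\item If $x\in U$, $y\in V$, and $x\leq y$, then $\lambda(x,y)=c_0$ if and only if $h(x,y)=1$.
\end{enumerate}
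A diagram is \emph{good} if $P(U,V)$ has a potential for all classes $U,V$ with $\rho(U,V)=3$.
\end{definition}

Exchanging $U$ and $V$ reverses the order, and inverting the values of a potential on $P(U,V)$ gives a potential on $P(V,U)$. We use this symmetry freely. Note also that (H3) and (H4) exclude triangles of the form (M6) inside $U\cup V$.

\begin{lemma}\label{lem:poset}
Let $h$ satisfy (H1) and (H2) on a partial order $P$. Extend $P$ by an element $z$, without changing the order on $P$. Suppose that the elements strictly below $z$, if there are any, have a greatest element $z^-$, and that those strictly above $z$, if there are any, have a least element $z^+$. Then $h$ extends to $P\cup\{z\}$ such that (H1) and (H2) hold. If exactly one of $z^-$ and $z^+$ exists, then the value of $h$ between this element and $z$ can be prescribed.
\end{lemma}
\begin{proof}
If both exist, put $h(z^-,z):=1$ and $h(z,z^+):=h(z^-,z^+)$. If only one exists, use the prescribed value. The other values are then determined by (H1), and (H1) holds. Consider $x,x'\leq y,y'$. If $z$ occurs both among $x,x'$ and among $y,y'$, then (H2) follows from (H1). If $z$ occurs only among $x,x'$, then $z^+\leq y,y'$, and (H2) follows from the instance with $z^+$ in place of $z$. The remaining case is dual.
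\qed\end{proof}

\begin{lemma}\label{lem:start}
If $w$ is non-trivial in $G$, then $N'_w$ can be refined to a good diagram.
\end{lemma}
\begin{proof}
Only the pairs $(u_i,v)$ need attention. We label $(u_i,v)$ with $c_2$ if $X_i$ is far from $X_0$. Otherwise we label it with $c_0$ if $g_i\varphi(X_i,X_0)=1$, and with $c_1$ if not. This agrees with the labels for $i=0$ and $i=\ell$. The classes are $U,O,O',V$, and the labelling avoids (M1)--(M5) by construction. The only classes with rank $3$ are $U$ and $V$. The class $O'$ is central and upper, and $O$ is lower.

On $O\cup O'$ put $h(X,Y'):=\varphi(X,Y)$. Then (H2) holds by Lemma~\ref{lem:graph}\,(ii). Using Lemma~\ref{lem:poset}, add $v$ with $h(X_0',v):=1$, and add each $u_i$ with $h(u_i,X_i):=g_i$. Then (H4) holds by our choice of labels. If $Y$ is near $X_{i-1}$ and $X_i$, then $g_{i-1}\varphi(X_{i-1},Y)=g_i\varphi(X_i,Y)$ by Lemma~\ref{lem:graph}\,(i). This gives (H3), and hence (M6) is avoided.
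\qed\end{proof}

\subsection{Adding Witnesses}

\begin{lemma}\label{lem:ext}
Let $G$ be non-trivial and let $D$ be a good diagram. Let $x,y\in D$, and let $s,t\neq\id$ be atoms such that $(s,t,\lambda(x,y))$ is allowed. Then $D$ extends to a good diagram $D\cup\{z\}$ with $\lambda(z,x)=s$ and $\lambda(z,y)=t$.
\end{lemma}
\begin{proof}
We call the pairs $zx$ and $zy$ \emph{given}.

\smallskip
\underline{Step 1:} the labels. If $s$ or $t$ has rank $0$, then $z$ joins the class of $x$ or $y$, respectively. Otherwise $z$ forms a new class. This class has rank $\rho(s)$ to the class of $x$, rank $\rho(t)$ to the class of $y$, and rank $4$ to all other classes. By (M2) for the triple $(s,t,\lambda(x,y))$, this is well defined and agrees with the given labels. A pair $zd$ that is not given receives the largest atom of its rank, with two exceptions, which we call \emph{derived}.
\begin{itemize}
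\item If $\rho(z,d)=2$ and $\lambda(z,r)=\lambda(r,d)=a_0$ for some $r$, it receives $b_0$.
\item If $\rho(z,d)=3$ and $\{\lambda(z,r),\lambda(r,d)\}=\{a_0,b_0\}$ for some $r$, it receives $c_0$ or $c_1$.
\end{itemize}
The choice between $c_0$ and $c_1$ affects neither (M1)--(M5) nor the orders $P(U,V)$. It will be made according to (H4) once the potentials are defined. Note that every $a_0$-pair and every $m$-pair at $z$ is given.

\smallskip
\underline{Step 2:} (M1)--(M5) are avoided. This is clear for (M1) and (M2). A triangle at $z$ with ranks $(1,1,3)$ would have the same ranks as a triangle in $D$ if $z$ joined a class, and as $z,x,y$ otherwise. So (M3) is avoided.

Suppose that $z,d,d'$ is a triangle of the form (M4) or (M5). The pairs $zd$ and $zd'$ are not both given. An $a_0$-pair at $z$ is given. So is a pair at $z$ that has label $b_1$ or $c_2$ in this triangle, since otherwise it would be derived. Hence the triangle has the form (M5), and we may assume that $zd$ is a derived $b_0$-pair and $zd'$ is given. Choose $r$ with $\lambda(z,r)=\lambda(r,d)=a_0$. Then $zr$ is given, and $r\neq d'$ because the triangle has only one label $a_0$. So $\{r,d'\}=\{x,y\}$, both given pairs have positive rank, and $z$ forms a new class. Since $\rho(z,d)=2$, the element $d$ lies in the class of $r$ or of $d'$. This contradicts $\rho(r,d)=1$ and $\rho(d',d)\in\{1,3\}$.

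\smallskip
\underline{Step 3:} potentials for a new class $U=\{z\}$. Let $\rho(U,V)=3$, say $x\in V$. If also $y\in V$, then there is no central class, and the only possible arcs are $zx$ and $zy$. Choose their values according to (H4), using equal values for equal labels. Then (H1) and (H2) are trivial, and (H3) holds because $(s,t,\lambda(x,y))$ is not of the form (M6). If $y\notin V$, choose $g\in G$ such that $g=1$ if and only if $s=c_0$. Put $h(z,d):=g$ for all $d>z$, and let all other values be $1$. This is a potential.

\smallskip
\underline{Step 4:} potentials for old classes $U,V$, one of which $z$ may have joined. If $z$ forms a new central class, then this class has rank $4$ to all classes except $U$ and $V$. So in every case the old classes keep their status, and the arcs between old elements are unchanged. We may assume that $z$ belongs to $P(U,V)$.

An arc at $z$ that is not given is derived. By (O2), applied once or twice, it is the composite of a given arc and old arcs. Suppose that there are two given arcs. Then $z$ forms a new class, which by symmetry is lower. By the definition of lower classes, one of the two elements, say $x$, lies in $U$, and $y$ lies in $V$ or in a central upper class. So $x\to z\to y$, and $x\to y$ is an arc by (M5) or (M4). Therefore Lemma~\ref{lem:poset} applies, with $z^-$ and $z^+$ among $x$ and $y$, and we use it to extend $h$.

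Condition (H3) remains true for the old $m$-pairs. For instance, if such a pair in $U$ lies below $z$, then it lies below $z^-$, and we apply (H3) to $z^-$. This finishes the step unless $z\in U\cup V$ and $z$ has an arc. By symmetry, let $z\in U$ and $z^+=y$. Then $x\in U$, and we can still choose $g:=h(z,y)$.

Suppose that $s=m$ and that $x$ and $y$ have a common upper bound $d$. Put $g:=h(x,d)h(y,d)^{-1}$, which does not depend on $d$ by (H2). Then $h(z,d)=h(x,d)$ for all common upper bounds $d$ of $z$ and $x$, so (H3) holds. If $y\in V$, then $d=y$ and $g=h(x,y)$. By (O1) and (M6) we then have $t=\lambda(x,y)$, so (H4) holds for $zy$. In all other cases (H3) imposes no condition on $g$. If $y\in V$ we choose $g$ according to (H4), and otherwise arbitrarily.

\smallskip
Finally, we label the derived pairs of rank $3$ according to (H4). Each of them lies between a unique pair of classes, so these choices do not conflict. Now all orders have potentials, and hence (M6) is avoided as well.
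\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:max}]
Let $G$ be the group from Theorem~\ref{thm:nb}. Starting with a finite good diagram, apply Lemma~\ref{lem:ext} repeatedly, such that every demand for a witness is eventually met. The union of the resulting chain is a saturated diagram, and thus a representation by Lemma~\ref{lem:sat}. The one-element diagram is good, so $\mathbf M$ is a representable relation algebra. Starting with the diagram from Lemma~\ref{lem:start}, we see that $N'_w$ is satisfiable if $w$ is non-trivial. Proposition~\ref{prop:sound} is the converse. Hence $\Nsp(\mathbf M)$ is $\Pi^0_1$-complete. The statement about the maximum is Lemma~\ref{lem:max}.
\qed\end{proof}

\section{Examples}
\label{sect:expl}

Neither $\mathbf C$ nor $\mathbf M$ has a fully universal representation, since otherwise its network satisfaction problem would be in NP. For $\mathbf C$ this can already be seen on five nodes.

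\begin{example}[A consistent network without a solution]
Consider a cycle $x_1,x_2,x_3,x_4$ with labels $p,p,p$ on $x_1x_2$, $x_2x_3$, $x_3x_4$, label $q$ on $x_4x_1$, and label $n$ on both diagonals. Add a node $z$ with label $q$ to all four nodes, and put $\id$ on the loops. This network is atomic and consistent. In a solution, $q\leq e\circ p$ provides an element $z'$ in the class of $z$ with $p(z',x_1)$. Transitivity of $p$ across joined classes then gives $p(z',x_2)$, $p(z',x_3)$, $p(z',x_4)$, and finally $p(x_4,x_1)$. So there is no solution.
\end{example}

\begin{example}[A network that needs an infinite representation]
Let $G=\langle x,y\mid y^{-1}x^2y=x^3\rangle$ be the group of Baumslag and Solitar~\cite{BS62}, and let $w$ be the commutator of $y^{-1}xy$ and $x$. By Britton's lemma, $w$ is non-trivial in $G$. In a finite quotient, $x^2$ and $x^3$ have the same order, so the order of $x$ is odd. Then $y^{-1}xy$ is a power of $x$, and $w$ is trivial. By Proposition~\ref{prop:equiv}, the network $N_w$ is satisfiable, but not in any of the finite representations of $\mathbf C$.
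\end{example}

\section{Conclusion and Future Work}

The dichotomy between P and NP-complete holds for relation algebras with up to four atoms, and Theorem~\ref{thm:five} shows that it fails for five. Theorem~\ref{thm:max} shows that even a max-closed atom structure gives no decidability without an assumption on the representations. Our results leave the following questions open.
\begin{itemize}
\item Assuming that P differs from NP, is there a finite relation algebra whose network satisfaction problem lies in NP but is neither in P nor NP-complete?
\item What is the least number of atoms in Theorem~\ref{thm:max}? We do not claim that eleven is optimal.
\item Both of our algebras contain a non-trivial equivalence relation. What is the least number of atoms needed for undecidability if there is none?
\end{itemize}

\end{document}
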